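# When dimension reduction makes a continuous treatment effect root-n estimable

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Chan estimated a continuous treatment effect function at a one-dimensional smoothing rate by reducing the covariates. We reduce the treatment and the covariates together, assuming that the outcome regression is an $r$-smooth function of $k$ linear indices, with $r>\max(1,k/2)$. Let $\theta$ be the sine of the angle between the treatment axis and the index space. Under positivity, a design density bounded above and below on a convex support, conditional moment bounds and a well-identified index space, the minimax rate at a fixed dose is
$$\min\{(n\theta)^{-1/2},\,n^{-r/(2r+1)}\}.$$
One estimator attains this rate without knowing the index space, $k$ or $\theta$. If the conditional variance is also continuous, the estimator is $n^{1/2}$-consistent, asymptotically normal and efficient whenever $\theta>0$. If instead $\theta=0$ and the treatment density is continuous at the dose, its limiting variance never exceeds that of Huang and Chan's estimator and can be smaller by any factor. The treatment density is neither modeled nor assumed differentiable.

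**Keywords:** Balancing weights; Central mean subspace; Dose-response; Minimax rate; Semiparametric efficiency

## 1. Introduction

Many observational studies ask how the mean outcome would change if every subject received a given level of a continuous exposure. No subject is observed at exactly that level, so estimators usually borrow information from nearby doses. The price is a smoothing bias and a convergence rate slower than $n^{-1/2}$.

The available approaches include kernel regression [11], doubly robust estimation [3, 8], higher-order influence functions [1, 19] and kernel ridge regression [9]. Their benchmark for an $r$-smooth curve is the rate $n^{-r/(2r+1)}$. Huang and Chan [7] reached it under a joint sufficient dimension reduction model, in which the outcome and the treatment depend on the covariates through $d_0$ common indices. Their Theorem 1 gives asymptotic normality at the scale $(nh)^{1/2}$, where $h$ is the dose bandwidth. It requires positivity and more than $d_0$ derivatives of the regression, the treatment density and the index density. Choi et al. [2] recently allowed nonlinear reductions, at the same scale. Sengupta and Imai [13] obtained $n^{1/2}$-inference with a specified outcome basis, for interventions that spread the dose over a range.

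In this work we show that the scale $(nh)^{1/2}$ can often be improved within the model of [7]. The reductions in [2, 7] keep the treatment as a separate coordinate. We let it enter the indices. If the index space is tilted away from the treatment axis, averaging over the covariates already smooths the regression along the dose, and does so without bias. The angle then acts as a bandwidth. Under the design and identification conditions stated below, we determine the minimax rate as a function of this angle and attain it adaptively. We also obtain the efficiency bound for positive angles and a variance no larger than that of [7] at angle zero. To our knowledge, the angle-dependent rate and its adaptive attainment are new.

Several ingredients come from earlier work. The index space is the central mean subspace of Cook and Li [4]. The contrast between partial and full means is due to Newey [11], and the link between finite information and differentiability to van der Vaart [15]. Our weights adapt the augmented minimax linear estimator of Hirshberg and Wager [5]; see also [18]. The variance gain from outcome-only reduction was shown for binary treatments by Luo et al. [10], and variances under reduced confounders are compared in [2].

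Section 2 presents the model, the estimator and the results. Section 3 gives examples and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. The proposed methodology

### 2.1. Index model for the treatment and covariates

Let $Y(s)$ be the potential outcome at dose $s$, let $X\in\mathbb R^p$ be the covariates, and let the treatment $T$ have conditional density $f(s\mid x)$. We observe $Y=Y(T)$ and $Z=(T,X)$. Write $z=(s,x)$ and $m(z)=E\{Y(s)\mid X=x\}$. The target is $\mu(t)=E\,m(t,X)$ at a fixed dose $t$.

**Assumption 1 (Ignorability).** $Y(s)\perp\!\!\!\perp T\mid X$ for all $s$, and $E(Y\mid Z)=m(Z)$.

**Assumption 2 (Index model).** The function $m$ extends to $\mathbb R^{p+1}$ with $m(z)=m(\Pi z)$, where $\Pi$ is the orthogonal projection onto a $k$-dimensional space $\mathcal S$.

Both assumptions are in force throughout. The joint model of [7] implies Assumption 2 with $k\le d_0+1$. Put $e=(1,0,\dots,0)^\top$, $\Pi^\perp=I-\Pi$ and
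$$\theta=|\Pi^\perp e|\in[0,1].$$
Thus $\theta>0$ means that a change of dose can be offset by a proportional change in the covariates. Let $\mathcal S_X=\{x:(s,x)\in\mathcal S\text{ for some }s\}$, and let $U$ be the orthogonal projection of $X$ onto $\mathcal S_X$.

Write $\varepsilon=Y-m(Z)$ and $\sigma^2(Z)=E(\varepsilon^2\mid Z)$. The Hölder norm $\|a\|_{C^r}$ is the maximum of the suprema of $\|D^ja\|$, $j\le\underline r=\lceil r\rceil-1$, and the $(r-\underline r)$-Hölder constant of $D^{\underline r}a$, all in operator norm. The letters $c$ and $C$ denote positive constants that may change.

**A1.** The support $\mathcal Z$ of $Z$ is compact. Every ball of radius $\eta\le1$ centered in $\mathcal Z$ has probability at least $c\eta^C$.

**A2.** $\|m\|_{C^r}<\infty$ for a known $r>\max(1,k/2)$. Also $\sigma^2\ge c$ and $E(\varepsilon^4\mid Z)\le C$.

Perturbing the link and the index space gives the linear space
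$$\mathcal H=\{z\mapsto a(\Pi z)+\nabla m(z)^\top\Delta z:\ a\text{ continuous},\ \Delta\in\mathbb R^{(p+1)\times(p+1)}\}.$$
With the convention $0/0=0$, define
$$\mathcal W(t)=\sup_{H\in\mathcal H}\frac{\{E\,H(t,X)\}^2}{E\{H^2(Z)/\sigma^2(Z)\}}\in(0,\infty].$$

**Proposition 1.** *Suppose that A1–A2 hold, that $U$ has a bounded density on $\mathcal S_X$, and that $f(s\mid X)\ge c$ for $|s-t|\le\rho$, where $\rho>0$. Then $\mathcal W(t)<\infty$ if and only if $\theta>0$.*

### 2.2. Estimation of the treatment effect function

We use a main sample of size $n$ and an independent pilot sample of size $n_0=\lceil n/\ln n\rceil$, an asymptotically negligible fraction of the data. Let $\mathbb P_n$ denote the main-sample average, and set
$$\ell=\ln n,\qquad \delta=\exp(-\ell^{1/2}),\qquad \tau=\ell n^{-1/2}.$$
The pilot supplies a projection $\hat\Pi$ and functions $\tilde m$ and $\tilde\sigma^2$.

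We smooth over doses only if the estimated angle is below the bandwidth $h$. For a kernel $K$, let
$$\hat\theta=|\hat\Pi^\perp e|,\qquad \hat h=h\,\mathbf 1(\hat\theta\le h),\qquad L_ba(x)=\int K(v)\,a(t+bv,x)\,dv .$$
Put $\mu_b(t)=E\,L_bm(X)$, so that $\mu_0(t)=\mu(t)$.

Let $\mathcal F$ consist of the functions $a(z)+\nabla\tilde m(z)^\top\Delta z$ such that
$$a=a\circ\hat\Pi,\quad \|a\|_{C^r}\le\ell^2,\quad |a|\vee|\nabla a|\le\delta\ \text{ at all pilot points},\quad \|\Delta\|\le\tau .$$
The weights $\hat w\in\mathbb R^n$ minimize the convex criterion
$$Q(w)=\mathbb P_n\{\tilde\sigma^2(Z)w^2\}+n\,\mathcal I(w)^2,\qquad \mathcal I(w)=\sup_{F\in\mathcal F}\big|\mathbb P_n\{L_{\hat h}F(X)-wF(Z)\}\big| .$$
The estimator and its squared standard error are
$$\hat\mu(t)=\mathbb P_n\xi,\qquad \hat s^2=n^{-1}\mathbb P_n\{\xi-\hat\mu(t)\}^2,\qquad \xi_i=L_{\hat h}\tilde m(X_i)+\hat w_i\{Y_i-\tilde m(Z_i)\}.$$

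**A3.** $K$ is bounded and supported on $[-1,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for integers $1\le j<r$. Moreover $h\ell^2\to0$ and $nh^{2r+1}\ell^4\to\infty$.

**A4.** $\|\hat\Pi-\Pi\|=o_p(\tau)$, $\tilde m=\tilde m\circ\hat\Pi$, $\|\tilde m\|_{C^r}\le\ell$, and
$$\sup_{\mathcal Z}(|\tilde m-m|+|\nabla\tilde m-\nabla m|)=O_p(n^{-c}),\qquad \sup_{\mathcal Z}|\tilde\sigma^2-\sigma^2|=o_p(1).$$

Section 2.3 constructs estimators that satisfy A4.

**Theorem 1.** *Suppose that Conditions A1–A4 hold.*

*(a) If $\mathcal W(t)<\infty$, in particular if $\theta>0$ in Proposition 1, then*
$$n^{1/2}\{\hat\mu(t)-\mu(t)\}\rightsquigarrow\mathcal N\big[0,\ \operatorname{var}\{m(t,X)\}+\mathcal W(t)\big].$$

*(b) Let $\theta=0$ and $\iota(s,U)=E\{f(s\mid X)/\sigma^2(s,X)\mid U\}$. Suppose that $c\le\iota(s,U)\le C$ for $s$ near $t$, and that $\iota(s,U)\to\iota(t,U)$ in probability as $s\to t$. Then $\mu_h(t)-\mu(t)=O(h^r)$ and*
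$$(nh)^{1/2}\{\hat\mu(t)-\mu_h(t)\}\rightsquigarrow\mathcal N\{0,\mathcal V^*(t)\},\qquad \mathcal V^*(t)=E\{1/\iota(t,U)\}\int K^2 .$$

*The limiting variance is consistently estimated by $n\hat s^2$ in (a) and by $nh\hat s^2$ in (b).*

**Remark 1.** The linear representation that ends the proof of Theorem 1 in [7] has limiting variance
$$\mathcal V(t)=E\{\sigma^2(t,X)/f(t\mid X)\}\int K^2 .$$
The formula printed in that theorem differs from this one; ours agrees with Corollary 1 of [2]. Part (a) improves the rate and has no smoothing bias. In part (b), Jensen's inequality gives $\mathcal V^*(t)\le\mathcal V(t)$, with equality only if $f(t\mid X)/\sigma^2(t,X)$ is a function of $U$. If $\sigma^2$ is constant and $f(t\mid X)$ is independent of $U$, then
$$\mathcal V(t)/\mathcal V^*(t)=E\{f(t\mid X)\}\,E\{1/f(t\mid X)\},$$
which can be arbitrarily large. This gives a guarantee of the kind left open in Section 5 of [7]. The two biases differ, and we do not order them.

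**Remark 2.** Condition A3 of [7] forces $r>d_0$, which implies $r>\max(1,k/2)$ whenever $d_0\ge1$. We need no index model for the treatment and no derivative of any density. On the other hand, A1, the moment bounds and the variance estimator are not listed in their Theorem 1. Our bandwidth range is also narrower, although it contains the optimal order $n^{-1/(2r+1)}$.

### 2.3. Estimation of the index space

We recover $\mathcal S$ from weighted average derivatives, as in [6], and estimate these by balancing. Enumerate the closed balls with rational center and radius. For the $j$th ball, let $\phi_j\ge0$ be a smooth function supported on it with $\sup|\nabla\phi_j|=2^{-j}$. Then
$$d_j=\int\phi_j\nabla m=-\int m\nabla\phi_j\in\mathcal S .$$
Let $\mathcal G$ be the set of $a$ with $\|a\|_{C^r}\le1$ and $a=a\circ\Pi'$ for some orthogonal projection $\Pi'$ of rank below $2r$. The following steps use only the pilot sample, whose average is $\mathbb P_{n_0}$.

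**Step 1.** Let $\mathcal J$ contain the $j\le n$ whose balls lie in the convex hull of the pilot points. For $j\in\mathcal J$ and each coordinate $l$, put $\hat d_{jl}=\mathbb P_{n_0}(wY)$, where $w$ minimizes
$$\mathbb P_{n_0}w^2+n_0\sup_{a\in\mathcal G}\Big|\mathbb P_{n_0}\{w\,a(Z)\}+\int a\,\partial_l\phi_j\Big|^2 .$$

**Step 2.** Let $\hat\Pi$ project onto the left singular vectors of $(\hat d_j)_{j\in\mathcal J}$ whose singular values exceed $n^{-1/4}$.

**Step 3.** Let $\tilde m$ be a least squares fit over $\{a=a\circ\hat\Pi:\|a\|_{C^r}\le\ell\}$. Let $\tilde\sigma^2(z)$ be the mean squared residual over the pilot points within distance $1/\ell$ of $z$, or $1$ if this is zero or undefined.

Fix $r>1$ and a compact convex set $\mathcal Z$ with nonempty interior. Let $\mathcal P(M)$ be the class of laws, over all $k<2r$ and all $\mathcal S$, that satisfy the following conditions.

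**B1.** $Z$ has support $\mathcal Z$ and a density between $1/M$ and $M$ on it.

**B2.** $\|m\|_{C^r}\le M$, $\sigma^2\ge1/M$ and $E(\varepsilon^4\mid Z)\le M$. If $k\ge1$, the $k$th largest eigenvalue of $\int_{\mathcal Z}\nabla m\nabla m^\top$ is at least $1/M$.

These conditions imply A1–A2.

**Theorem 2.** *Uniformly over $\mathcal P(M)$, $\Pr(\operatorname{rank}\hat\Pi=k)\to1$, $\|\hat\Pi-\Pi\|=O_p(n_0^{-1/2})$, the requirements on $\tilde m$ in A4 hold, and $\Pr(c\le\tilde\sigma^2\le C\text{ on }\mathcal Z)\to1$. For a law in $\mathcal P(M)$ with continuous $\sigma^2$, all of A4 holds.*

*For any law in $\mathcal P(M)$, $\mathcal W(t)<\infty$ if and only if the law of $\Pi(t,X)$ has a square-integrable density with respect to the law of $\Pi Z$.*

### 2.4. Minimax rate and efficiency

The next result is uniform in the angle, so it covers angles that shrink with $n$. Define
$$\psi_n(\theta)=\min\{(n\theta)^{-1/2},\,n^{-r/(2r+1)}\}.$$

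**Theorem 3.** *Suppose that positivity holds in the form $[t-\rho,t+\rho]\times\mathcal X\subset\mathcal Z$, where $\mathcal X$ is the covariate support and $\rho>0$. Use the pilot of Section 2.3, and let A3 hold.*

*(a) If $h=n^{-1/(2r+1)}$, then*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(M)}\Pr\{|\hat\mu(t)-\mu(t)|>A\psi_n(\theta)\}=0 .$$

*(b) If $nh^{2r+1}\to0$, the interval $\hat\mu(t)\pm\{2\ln(1/\alpha)\}^{1/2}\hat s$ has asymptotic coverage at least $1-\alpha$, and $\hat s=O_p[\{n(\theta\vee h)\}^{-1/2}]$. Both statements are uniform over $\mathcal P(M)$.*

*(c) There is $c>0$ such that, for all large $n$ and every $P\in\mathcal P(M)$, some $P'\in\mathcal P(2M)$ has the same $\mathcal S$, the same law of $Z$, and the following property. Every estimator of $\mu(t)$ has error at least $c\psi_n(\theta)$ with probability at least $1/4$ under $P$ or under $P'$.*

Thus knowledge of $\mathcal S$ and of the design would not improve the rate. The variance in Theorem 1(a) is also optimal.

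**Proposition 2.** *Let $P$ satisfy A1–A2, and let $v<\operatorname{var}\{m(t,X)\}+\mathcal W(t)\le\infty$. There is a one-parameter family $P_\lambda$ with $P_0=P$, satisfying A1–A2 with the same $k$ and $r$, such that every estimator $\check\mu$ obeys*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|\lambda|\le An^{-1/2}}n\,E_\lambda\{\check\mu-\mu(t;P_\lambda)\}^2\ge v .$$

Finally, the threshold $k/2$ cannot be lowered in general.

**Proposition 3.** *Let $1<r<k/2$, $k\le p$, $0<\theta\le1/2$, $t=0$ and $\mathcal Z=[-1,1]\times[0,1]^p$. There are $M$ and a $k$-dimensional space $\mathcal S$ with this $\theta$ such that no estimator has error $O_p(n^{-1/2})$ uniformly over the laws with index space $\mathcal S$ that satisfy B1–B2.*

## 3. Examples

Consider the four regression functions used in the simulations of [7]. We pair them with bounded designs, since the Gaussian designs used there violate A1.

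| Model | $m(s,x)$ | $k$ | $\theta$ | Rate |
|---|---|---|---|---|
| M1 | $s-x_1+x_2$ | 1 | $(2/3)^{1/2}$ | $n^{-1/2}$ |
| M2 | $x_1+\dots+x_{10}$ | 1 | 1 | $n^{-1/2}$ |
| M3 | $(x_2+x_3-x_4-x_5)^2/4-(s/4-5/2)^2$ | 2 | 0 | $n^{-r/(2r+1)}$ |
| M4 | $x_1x_2$ | 2 | 1 | $n^{-1/2}$ |

The rates hold under the conditions of Theorem 3, with the link treated as unknown. Theorem 1 of [7] gives at best $n^{-r/(2r+1)}$ in all four cases.

Theorem 1(a) can also hold without positivity. Let $X$ be uniform on $[-1,1]^p$, let $T-X_1$ be independent of $X$ and uniform on $[-1/2,1/2]$, and let $m(s,x)=g(s+x_1)$ satisfy B2 with $k=1$. Half of the population cannot receive doses arbitrarily close to $0$. Yet the density of $T+X_1$ is bounded below on $[-1,1]$, so $\mathcal W(0)<\infty$ by Theorem 2. Here Assumption 2 is used to extrapolate beyond the observed support.

## 4. Discussion

A positive angle is a structural property of the regression. It holds for an open dense set of index spaces when $k\le p$. It fails for a model $g_1(s)+g_2(x)$ with nonlinear $g_1$. The estimator does not need to know which case applies, but the uniform results do use the eigenvalue condition in B2.

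The results are pointwise in the dose and take $p$ as fixed and $r$ as known. We do not claim that the constant $\mathcal V^*(t)$ is minimax. The interval in Theorem 3(b) is conservative, with multiplier 2.45 at the 95% level. At a fixed law, Theorem 1 permits the usual 1.96, with undersmoothing in part (b). The weights involve suprema over smoothness classes, and we have not studied their computation or finite-sample behavior.

## Appendix

Write $\|a\|_P^2=E\,a^2(Z)$, $\|a\|_n^2=\mathbb P_na^2$ and $\kappa=\min(1,r-1)$. Choose $R$ so that the ball $|z|\le R$ contains $\mathcal Z$ and $[t-1,t+1]\times\mathcal X$. Call $a$ *$\Pi$-invariant* if $a=a\circ\Pi$. If such an $a$ is differentiable, then $\nabla a(z)=\nabla a(\Pi z)\in\mathcal S$.

### A.1. Proof of Proposition 1

If $\theta=0$, then $\mathcal H$ contains every continuous function of $s$. Shrinking bumps at $t$ give $\mathcal W(t)=\infty$. This direction does not use positivity or the density of $U$.

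Let $\theta>0$. We first show that every measurable $\Pi$-invariant $a$ satisfies
$$E|a(t,X)|\le C\theta^{-1/2}\|a\|_P. \tag{A.1}$$
If $\theta=1$, then $a$ does not depend on $s$ and this is immediate.

Otherwise put $c_\theta=(1-\theta^2)^{1/2}$ and write $\Pi e/c_\theta=(c_\theta,\theta\beta)$ with $|\beta|=1$. Complete this vector to an orthonormal basis of $\mathcal S$. The remaining vectors are orthogonal to $e$, so they have the form $(0,B)$, and $(\beta,B)$ is an orthonormal basis of $\mathcal S_X$. Hence
$$a(s,x)=\alpha\{v+c_\theta(s-t)/\theta,\,u\},\qquad v=\beta^\top x,\quad u=B^\top x .$$
Let $q(v,u)$ be the bounded density of these coordinates. Put $\lambda=\rho c_\theta/\theta$ and $\bar q(v,u)=\int_{|v'-v|\le\lambda}q(v',u)\,dv'$. Positivity and a change of variable give
$$\|a\|_P^2\ge c\,(\theta/c_\theta)\iint\alpha^2\bar q .$$
Cover $[-R,R]$ by at most $1+2R/\lambda$ intervals of length $\lambda$. On each interval $J$ we have $\bar q(v,u)\ge\int_Jq(v',u)\,dv'$, so $\int q/\bar q\,dv\le1+2R/\lambda$. Since $q$ is bounded with bounded support, the Cauchy–Schwarz inequality yields
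$$\{E|a(t,X)|\}^2\le\iint\alpha^2\bar q\ \iint q^2/\bar q\le C\Big(\frac{c_\theta}{\theta}+\frac{2R}{\rho}\Big)\|a\|_P^2 .$$
This proves (A.1), with $C$ free of $\theta$.

Let $\mathcal A$ be the space of square-integrable $\Pi$-invariant functions, and let $\mathcal Q$ be the finite-dimensional space of functions $\nabla m(z)^\top\Delta z$. Inequality (A.1) holds uniformly over doses within $\rho/2$ of $t$, and continuous functions are dense in $\mathcal A$. Thus $s\mapsto E\,H(s,X)$ is continuous near $t$ for every $H\in\mathcal A+\mathcal Q$.

If $\|H\|_P=0$, positivity makes this map vanish almost everywhere near $t$, and hence at $t$. So $H\mapsto E\,H(t,X)$ is a well-defined linear functional on $\mathcal A+\mathcal Q\subset L^2(P)$. It is bounded on the closed subspace $\mathcal A$, which has finite codimension, so it is bounded. ∎

### A.2. Preliminary lemmas

We use two inequalities. First, if $a$ is $\Pi_1$-invariant and $|z|\le R$, Taylor expansion at $\Pi_1z$ gives
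$$|a(z)-a(\Pi_2z)-\nabla a(z)^\top\Pi_1\Pi_2^\perp z|\le C\|a\|_{C^r}\|\Pi_1-\Pi_2\|^{1+\kappa}, \tag{A.2}$$
because $\|\Pi_1\Pi_2^\perp\|\le\|\Pi_1-\Pi_2\|$.

Second, on a ball the uniform $\eta$-entropy of $\mathcal G$ is at most $C\eta^{-2\nu}$, where $\nu=(\lceil2r\rceil-1)/(2r)<1$. This follows from the Hölder entropy bound [17, Theorem 2.7.1] and an $\eta$-net of projections. Let $0\in\mathcal G'\subset\Lambda\mathcal G$, with $\sup_D|a|\le\eta\le\Lambda$ for all $a\in\mathcal G'$ on a subset $D$ of the ball. Let $F_a$ be functions of one observation with $F_0=0$ and $|F_a-F_{a'}|\le\Phi\sup_D|a-a'|$. Symmetrization and Dudley's entropy bound [17, Sections 2.2–2.3] give
$$n\,E\sup_{a\in\mathcal G'}|(\mathbb P_n-P)F_a|^2\le C\,E(\Phi^2)\,\Lambda^{2\nu}\eta^{2-2\nu}. \tag{A.3}$$

The lemmas below apply to a fixed law as in Theorem 1, and to any sequence of laws as in Theorem 3. By A1 and a union bound over a net, the pilot points are $n^{-c}$-dense in $\mathcal Z$ with probability tending to one. By A4 or Theorem 2, we may therefore condition on any sequence of pilot samples for which this density holds and
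$$\|\hat\Pi-\Pi\|\le\omega_n\tau,\qquad \sup_{\mathcal Z}(|\tilde m-m|+|\nabla\tilde m-\nabla m|)\le n^{-c},\qquad c\le\tilde\sigma^2\le C .$$
Here $2/\ell\le\omega_n\to0$. In Theorem 1 we also have $\sup_{\mathcal Z}|\tilde\sigma^2-\sigma^2|\le\omega_n$. Note that $\hat\Pi$ has rank $k$, that $\hat h$ is now fixed, and that A3 implies $h\ge n^{-1/3+c}$.

Let $\mathcal D=\{z:|z|\le R,\ \Pi z\in\Pi\mathcal Z\}$. We will use that $L_{\hat h}$ almost surely evaluates functions only on $\mathcal D$.

- In Theorem 1(a), $\hat h=0$ as shown in Section A.3. Apply $\mathcal W(t)<\infty$ to $H(z)=\operatorname{dist}(\Pi z,\Pi\mathcal Z)$.
- In Theorem 1(b), the claim follows from $\iota>0$.
- In Theorem 3, it follows from positivity.

**Lemma 1.** *The following hold uniformly on $\mathcal D$.*

*(i) $|\tilde m-m|\le n^{-c}$. Each $F=a+\nabla\tilde m^\top\Delta z\in\mathcal F$ satisfies $|a|\le2\delta$, $|F|\le C\delta$ and $F=a\circ\Pi+\nabla m^\top\Delta z+o(n^{-1/2})$, uniformly over $\mathcal F$.*

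*(ii) $m-\tilde m=\omega_nF_0+o(n^{-1/2})$ for some $F_0\in\mathcal F$.*

*Proof.* For $z\in\mathcal D$, choose $z'\in\mathcal Z$ with $\Pi z'=\Pi z$. Then $|\hat\Pi(z-z')|\le2R\tau$. Hence a $\hat\Pi$-invariant function of norm at most $\ell^2$, and its gradient, differ at $z$ and $z'$ by at most $C\ell^2\tau^\kappa$.

This extends the bounds on $\tilde m-m$ and its gradient to $\mathcal D$, with a smaller $c$. With the density of the pilot points, it also gives $|a|\vee|\nabla a|\le2\delta$ on $\mathcal D$. By (A.2),
$$|a-a\circ\Pi|\le C(\delta\tau+\ell^2\tau^{1+\kappa})=o(n^{-1/2}).$$
Replacing $\nabla\tilde m$ by $\nabla m$ costs at most $Cn^{-c}\tau$. This proves (i).

For (ii), put $a_0=m\circ\hat\Pi-\tilde m$ and $\Delta_0=\Pi\hat\Pi^\perp$. By (A.2),
$$m-\tilde m=a_0+\nabla\tilde m^\top\Delta_0z+o(n^{-1/2}).$$
Here $\|a_0\|_{C^r}\le2\ell\le\omega_n\ell^2$ and $\|\Delta_0\|\le\omega_n\tau$. On $\mathcal Z$ we have $|a_0|\vee|\nabla a_0|\le Cn^{-c}\le\omega_n\delta$. ∎

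**Lemma 2.** *Let $\Gamma=\Gamma_n\ge1$. Suppose that some function $\gamma=\gamma_n$ satisfies $\|\gamma\|_P\le C\Gamma$ and*
$$E\{L_{\hat h}H(X)-\gamma(Z)H(Z)\}=o(\Gamma n^{-1/2}) \tag{A.4}$$
*uniformly over $H=a\circ\Pi+\nabla m^\top\Delta z\in\mathcal H$ with $\|\Delta\|\le\tau$. Put $g=L_{\hat h}m-\mu_{\hat h}(t)$ and $V_n=\mathbb P_n(\hat w^2\sigma^2)$. Then*
$$nE\,\mathcal I(\gamma)^2=o(\Gamma^2),\qquad E\,Q(\hat w)=O(\Gamma^2),\qquad \max_i|\hat w_i|=o_p(\Gamma n^{1/2}),$$
$$\hat\mu(t)-\mu_{\hat h}(t)=\mathbb P_ng+\mathbb P_n(\hat w\varepsilon)+o_p(\Gamma n^{-1/2}), \tag{A.5}$$
$$n\hat s^2=Eg^2+V_n+o_p(\Gamma^2). \tag{A.6}$$

*Proof.* By Lemma 1(i) and (A.4), the mean of $L_{\hat h}F-\gamma F$ is $o(\Gamma n^{-1/2})$ uniformly over $\mathcal F$. For its fluctuation, apply (A.3) to the component $a$ with $D=\mathcal D$, $\Lambda=\ell^2$, $\eta=2\delta$ and $\Phi=\int|K|+|\gamma|$. The resulting bound is $C\Gamma^2\ell^{4\nu}\delta^{2-2\nu}=o(\Gamma^2)$. The finite-dimensional component contributes $O(\tau^2\Gamma^2)$. This proves the first claim. The second follows from $Q(\hat w)\le Q(\gamma)$.

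Moving one weight by $\eta$ changes $\mathcal I$ by at most $C\delta\eta/n$. Move $\hat w_i$ toward zero and let $\eta\downarrow0$. Optimality gives
$$|\hat w_i|\le C\delta n\,\mathcal I(\hat w)\le C\delta\{nQ(\hat w)\}^{1/2},$$
which is the third claim.

The remainder in (A.5) equals $\mathbb P_n\{\hat w(m-\tilde m)-L_{\hat h}(m-\tilde m)\}$. By Lemma 1(ii), its absolute value is at most
$$\omega_n\mathcal I(\hat w)+o(n^{-1/2})(1+\|\hat w\|_n)=o_p(\Gamma n^{-1/2}).$$

Finally, $\xi_i-\mu_{\hat h}(t)$ differs from $g(X_i)+\hat w_i\varepsilon_i$ by at most $Cn^{-c}(1+|\hat w_i|)$. The weights do not depend on the main-sample outcomes. Given the design, $\mathbb P_n(\hat w^2\varepsilon^2)$ therefore has mean $V_n$ and variance at most $Cn^{-1}\max_i\hat w_i^2\,\|\hat w\|_n^2=o_p(\Gamma^4)$. Both $\mathbb P_n(g\hat w\varepsilon)$ and $\hat\mu(t)-\mu_{\hat h}(t)$ are $O_p(\Gamma n^{-1/2})$, and $g$ is bounded. This gives (A.6). ∎

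**Lemma 3.** *In the setting of Theorem 1, assume the hypotheses of Lemma 2. Suppose that for every $\eta>0$ there are $H_n\in\lambda_n\mathcal F$, with $\lambda_n=o(\Gamma n^{1/2})$, such that $\|\sigma^2\gamma-H_n\|_P\le\eta\Gamma$ for large $n$. Then $E\|\hat w-\gamma\|_n^2=o(\Gamma^2)$. Consequently $\hat w$ may be replaced by $\gamma$ in (A.5) and (A.6).*

*Proof.* The inequality $Q(\hat w)\le Q(\gamma)$ implies
$$c\|\hat w-\gamma\|_n^2\le n\mathcal I(\gamma)^2-2\mathbb P_n\{\tilde\sigma^2\gamma(\hat w-\gamma)\}.$$
The absolute value of the last average is at most
$$\lambda_n\{\mathcal I(\hat w)+\mathcal I(\gamma)\}+\|\tilde\sigma^2\gamma-H_n\|_n\,\|\hat w-\gamma\|_n .$$
By Lemma 2, this has expectation at most $\{C\eta+o(1)\}\Gamma^2$. Let $\eta\downarrow0$. For the last assertion, note that $E[\mathbb P_n\{(\hat w-\gamma)\varepsilon\}]^2\le Cn^{-1}E\|\hat w-\gamma\|_n^2$, and apply the triangle inequality to $V_n^{1/2}$. ∎

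### A.3. Proof of Theorem 1

(a) By the first paragraph of Section A.1, $\theta>0$. Hence $\hat h=0$ for large $n$.

Apply the Riesz theorem with inner product $E(HH'/\sigma^2)$. It gives a function $\gamma$, with $\sigma^2\gamma$ in the $L^2(P)$-closure of $\mathcal H$, such that
$$E(\gamma H)=E\,H(t,X)\quad(H\in\mathcal H),\qquad E(\sigma^2\gamma^2)=\mathcal W(t). \tag{A.7}$$
Thus Lemma 2 applies with $\Gamma=1$.

Approximate $\sigma^2\gamma$ in $L^2(P)$ by $a\circ\Pi+\nabla m^\top\Delta z$, with $a$ smooth and compactly supported. The functions $H_n=a\circ\hat\Pi+\nabla\tilde m^\top\Delta z$ converge to this approximation uniformly on $\mathcal Z$. They lie in $C\tau^{-1}\mathcal F$, and $\tau^{-1}=o(n^{1/2})$. Lemma 3 now gives
$$\hat\mu(t)-\mu(t)=\mathbb P_n\{m(t,X)-\mu(t)+\gamma(Z)\varepsilon\}+o_p(n^{-1/2}).$$
The terms $m(t,X)$ and $\gamma(Z)\varepsilon$ are uncorrelated. The central limit theorem, the law of large numbers and (A.6) complete this case.

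(b) Here $\hat\theta\le\tau\le h$, so $\hat h=h$. The $\Pi$-invariant functions are the functions of $(T,U)$. With $K_h=h^{-1}K(\cdot/h)$, take
$$\Gamma=h^{-1/2},\qquad \gamma(Z)=\frac{K_h(T-t)}{\sigma^2(Z)\,\iota(T,U)} .$$
Conditioning on $U$ shows that $E(\gamma a)=E\,L_ha(X)$ for continuous $\Pi$-invariant $a$, and that $E|\gamma|=\int|K|$. The left side of (A.4) is therefore $O(\tau)$, which is $o\{(nh)^{-1/2}\}$ by A3. By bounded convergence,
$$h\,E(\sigma^2\gamma^2)=\int K^2(v)\,E\{1/\iota(t+hv,U)\}\,dv\to\mathcal V^*(t).$$

To verify the hypothesis of Lemma 3, choose a smooth $K^\circ$ supported on $[-1,1]$ and close to $K$ in $L^2$. Choose a smooth compactly supported $\alpha$ with $\alpha(U)$ close to $1/\iota(t,U)$ in $L^2(P)$. Put $G_n(Z)=K_h^\circ(T-t)\alpha(U)$. Near $t$, the conditional density of $T$ given $U$ is at most $C\iota\le C$. Hence
$$h\|\sigma^2\gamma-G_n\|_P^2\le C\int E\Big\{\frac{K(v)}{\iota(t+hv,U)}-K^\circ(v)\alpha(U)\Big\}^2dv,$$
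and the limit of the right side can be made arbitrarily small.

Let $H_n=G_n\circ\hat\Pi$. On $\mathcal Z$, $|H_n-G_n|\le Ch^{-2}\tau=o(h^{-1/2})$. Also $H_n\in\lambda_n\mathcal F$ with
$$\lambda_n=C\max(h^{-r-1}\ell^{-2},\,h^{-2}\delta^{-1})=o\{(n/h)^{1/2}\},$$
by A3. Lemma 3 gives
$$\hat\mu(t)-\mu_h(t)=\mathbb P_n(\gamma\varepsilon)+o_p\{(nh)^{-1/2}\}.$$
Since $E\gamma^4=O(h^{-3})$ and $nh\to\infty$, Lyapunov's theorem applies and $h\mathbb P_n(\sigma^2\gamma^2)\to\mathcal V^*(t)$ in probability. The bias bound follows from Taylor expansion of $m(\cdot,x)$ and the moments of $K$. ∎

### A.4. Proof of Theorem 2

All bounds in this proof are uniform over $\mathcal P(M)$.

*The index space.* Suppose the $j$th ball lies in $\mathcal Z$. In Step 1, compare the minimizer with $w=-\partial_l\phi_j(Z)/f_Z(Z)$, where $f_Z$ is the density of $Z$. This weight is bounded by $M2^{-j}$ and has zero population imbalance. By (A.3), the minimized criterion has expectation at most $C4^{-j}$.

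Since $m\in M\mathcal G$, the mean squared error of $\hat d_{jl}$ given the design is at most $C/n_0$ times that criterion. Summing over $j$ shows that $\hat{\mathsf D}=(\hat d_j)_{j\in\mathcal J}$ and $\mathsf D=(d_j)_{j\in\mathcal J}$ satisfy $\|\hat{\mathsf D}-\mathsf D\|=O_p(n_0^{-1/2})$.

Consider the functions $v^\top\nabla m$ on $\mathcal Z$, over all laws in $\mathcal P(M)$ and all unit $v\in\mathcal S$. They are bounded and equicontinuous, with squared integrals at least $1/M$. Their closure in $C(\mathcal Z)$ is thus compact and excludes zero. Each element of the closure has nonzero integral against some $\phi_j$ supported in the interior of $\mathcal Z$. By compactness, there is one finite set $\mathcal J_0$ of such indices for which
$$\sum_{j\in\mathcal J_0}(v^\top d_j)^2\ge c|v|^2\qquad(v\in\mathcal S). \tag{A.8}$$

The pilot points become dense, so $\mathcal J_0\subset\mathcal J$ with probability tending to one. Then $\mathsf D$ has column space $\mathcal S$, and its nonzero singular values are at least $c$. Weyl's inequality gives $\operatorname{rank}\hat\Pi=k$ with probability tending to one. On that event,
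$$\|\hat\Pi-\Pi\|=\|\Pi^\perp\hat\Pi\|\le C\|\Pi^\perp\hat{\mathsf D}\|\le C\|\hat{\mathsf D}-\mathsf D\| .$$

*The regression.* Both $\tilde m$ and $m\circ\hat\Pi$ then lie in $\ell\mathcal G$. The least squares inequality and (A.3) give
$$\mathbb P_{n_0}(\tilde m-m)^2\le\mathbb P_{n_0}(m\circ\hat\Pi-m)^2+2\mathbb P_{n_0}\{\varepsilon(\tilde m-m\circ\hat\Pi)\}=O_p(\ell n_0^{-1/2}).$$
Applying (A.3) to $F_a=a^2-2am$ yields $\|\tilde m-m\|_P^2=O_p(\ell^2n_0^{-1/2})$.

For $z\in\mathcal Z$ and $\eta\le1$, the set $z+\eta(\mathcal Z-z)$ lies in $\mathcal Z$. On it, a function $a$ is within $C\|a\|_{C^r}\eta^{1+\kappa}$ of its tangent at $z$. Equivalence of norms on affine functions gives
$$|a(z)|+\eta|\nabla a(z)|\le C\{\eta^{-(p+1)/2}\|a\|_P+\|a\|_{C^r}\eta^{1+\kappa}\}.$$
Take $a=\tilde m-m$ and let $\eta$ be a small negative power of $n$. This proves the requirement in A4.

*The variance.* Balls form a VC class and $E\varepsilon^4\le M$. So the pilot averages of $1$ and $\varepsilon^2$ times indicators of balls converge uniformly at rate $n_0^{-1/2}$ [17, Theorem 2.14.1]. The balls used in Step 3 have probability at least $c\ell^{-p-1}$. Replacing errors by residuals changes a root mean square by at most $\sup_{\mathcal Z}|\tilde m-m|$. Hence
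$$\sup_{z\in\mathcal Z}\big|\tilde\sigma^2(z)-E\{\sigma^2(Z)\mid|Z-z|\le1/\ell\}\big|=o_p(1),$$
which gives both claims about $\tilde\sigma^2$.

*Finiteness of $\mathcal W(t)$.* Let $H=a\circ\Pi+\nabla m^\top\Delta z\in\mathcal H$. Absorbing an invariant term into $a$, we may assume $\Delta=\Pi\Delta\Pi^\perp$. For a unit vector $v\perp\mathcal S$, the derivative of $H$ along $v$ is $\nabla m^\top\Delta v$. Thus $d_j^\top\Delta v=-\int H\,v^\top\nabla\phi_j$ for $j\in\mathcal J_0$. By (A.8) and B1, $|\Delta v|\le C\|H\|_P$, and therefore
$$\|\Delta\|+\|a\circ\Pi\|_P\le C\|H\|_P. \tag{A.9}$$
So $\mathcal W(t)<\infty$ exactly when $a\mapsto E\,a\{\Pi(t,X)\}$ is bounded in the norm $\|a\circ\Pi\|_P$ on continuous functions. By the Riesz theorem, this is the stated density condition. ∎

### A.5. Proof of Theorem 3

Under B1 and positivity, $f(s\mid x)\ge c$ for $|s-t|\le\rho$. The densities of $T$ and $U$ are uniformly bounded. Take any sequence of laws in $\mathcal P(M)$, and put $b=\theta\vee h$ and $\Gamma=b^{-1/2}$. For large $n$, $|\hat\theta-\theta|\le h/2$.

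(a) If $\hat h=h$, then $b\le2h$. The function $\gamma=K_h(T-t)/f(T\mid X)$ makes the left side of (A.4) zero, and $\|\gamma\|_P^2\le C/b$.

If $\hat h=0$, then $\theta\ge b/2$. By (A.1) and (A.9), $\mathcal W(t)\le C/\theta\le C/b$, and we take $\gamma$ from (A.7).

In both cases Lemma 2 gives $\hat\mu(t)-\mu_{\hat h}(t)=O_p\{(nb)^{-1/2}\}$. The bias is zero if $\hat h=0$. Otherwise it is at most $Ch^r\le C(nh^{2r+1})^{1/2}(nb)^{-1/2}$. For $h=n^{-1/(2r+1)}$ we have $(nb)^{-1/2}=\psi_n(\theta)$, which proves (a).

(b) The bound on $\hat s$ follows from (A.6). For coverage we need a lower bound on $V_n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For a projection $\Pi_1$ with $|\Pi_1^\perp e|\le2b$, define the $\Pi_1$-invariant function
$$G_{\Pi_1}(z)=\chi\Big\{\frac{e^\top\Pi_1z-t}{(2R+1)b}\Big\}.$$
For $|z|\le R$ we have $|e^\top\Pi_1z-s|\le2Rb$. So this function equals one when $|s-t|\le b$ and zero when $|s-t|\ge(6R+2)b$.

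Take $G=G_{\hat\Pi}$. Then $L_{\hat h}G=1$, and $G\in\lambda_n\mathcal F$ with $\lambda_n=C\max(b^{-r}\ell^{-2},b^{-1}\delta^{-1})$. By A3 and Lemma 2,
$$|1-\mathbb P_n(\hat wG)|\le\lambda_n\mathcal I(\hat w)=o_p(1).$$
Since $nb\to\infty$, $\|G\|_n^2\le Cb$ with probability tending to one. The Cauchy–Schwarz inequality then gives $V_n\ge c\Gamma^2$ with probability tending to one.

It follows that $\max_i\hat w_i^2/(nV_n)=o_p(1)$. By Lyapunov's theorem, $S_2=(n/V_n)^{1/2}\mathbb P_n(\hat w\varepsilon)$ is asymptotically standard normal conditionally on the design. Pass to a subsequence along which $Eg^2\to v$. Then $S_1=n^{1/2}\mathbb P_ng$ tends to $\mathcal N(0,v)$. As $S_1$ depends only on the design, the two limits are independent.

The bias is negligible because $nh^{2r+1}\to0$. By (A.5) and (A.6),
$$\frac{\{\hat\mu(t)-\mu(t)\}^2}{\hat s^2}=\frac{(S_1+V_n^{1/2}S_2)^2}{v+V_n}+o_p(1).$$
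If $v>0$, the fraction on the right is at most $S_1^2/v+S_2^2\rightsquigarrow\chi_2^2$. If $v=0$, it equals $S_2^2+o_p(1)$. Since $\Pr\{\chi_2^2>2\ln(1/\alpha)\}=\alpha$, this proves (b).

(c) Let $\varepsilon_A=\varepsilon\mathbf 1(|\varepsilon|\le A)$ and
$$\zeta=\frac{\varepsilon_A-E(\varepsilon_A\mid Z)}{E(\varepsilon_A^2\mid Z)} .$$
For a large fixed $A$, this variable is bounded and satisfies
$$E(\zeta\mid Z)=0,\qquad E(\zeta\varepsilon\mid Z)=1,\qquad E(\zeta^2\mid Z)\le\{\sigma^2(Z)-C/A^2\}^{-1}. \tag{A.10}$$
Take $b=\theta\vee n^{-1/(2r+1)}$ and $G=c_0\psi_n(\theta)G_\Pi$, and define $dP'/dP=1+G(Z)\zeta$. Under $P'$ the law of $Z$ is unchanged, the regression is $m+G$, and $\mu(t)$ increases by $c_0\psi_n(\theta)$.

We have $\|G\|_{C^r}\le Cc_0$, while $G$ and $\nabla G$ tend to zero uniformly. Hence $P'\in\mathcal P(2M)$, with the same $\mathcal S$, for small $c_0$ and large $n$. Moreover,
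$$\chi^2(P',P)\le Cc_0^2\psi_n^2(\theta)\,b=Cc_0^2/n .$$
For small $c_0$, the laws of all $n+n_0$ observations are within total variation $1/2$. Le Cam's two-point argument [14, Chapter 2] completes the proof. ∎

### A.6. Proof of Proposition 2

By uniform approximation, the supremum defining $\mathcal W(t)$ may be restricted to $H=a\circ\Pi+\nabla m^\top\Delta z$ with $a$ smooth and compactly supported. Adding a small constant, we may also assume $\|H\|_P>0$. After rescaling, we can arrange
$$E\,H(t,X)=E(H^2/\sigma^2)=W,\qquad Eg^2+W>v,$$
where $g(X)=m(t,X)-\mu(t)$. With $\zeta$ from (A.10), put
$$m_\lambda(z)=(m+\lambda\,a\circ\Pi)(z+\lambda\Delta z),\qquad \frac{dP_\lambda}{dP}=\{1+\lambda g(X)\}\big[1+\{m_\lambda(Z)-m(Z)\}\zeta\big].$$
For small $\lambda$, the law $P_\lambda$ satisfies A1–A2. Its regression is $m_\lambda$, a function of the $k$-dimensional index $\Pi(I+\lambda\Delta)z$.

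The density is differentiable at $\lambda=0$, uniformly in its argument, with score $g+H\zeta$. The information is $Eg^2+E(H^2\zeta^2)$, and the derivative of the target is $Eg^2+W$. The local asymptotic minimax theorem [16, Theorem 8.11] bounds the risk in the statement from below by
$$\frac{(Eg^2+W)^2}{Eg^2+E(H^2\zeta^2)} .$$
By (A.10), this exceeds $v$ when the truncation level is large. ∎

### A.7. Proof of Proposition 3

The construction follows the paired perturbations of Robins et al. [12]. Let $X$ be uniform on $[0,1]^p$, and use the index $y=(c_\theta s+\theta x_1,x_2,\dots,x_k)$. Fix a smooth function $m_0$ of $y$ satisfying B2, for example a cut-off version of $|y|^2$. Let the errors be standard normal.

Pack order $b^{-k}$ disjoint cubes of side $b$ into $[0,\theta]\times[0,1]^{k-1}$. On cube $j$, place a dilated copy $\varphi_j$ of a fixed nonzero smooth bump that is bounded by $1/2$ and integrates to zero in its first argument. For signs $\varsigma_j$, put
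$$\varphi_\varsigma=\sum_j\varsigma_j\varphi_j(y),\qquad f_\varsigma(s\mid x)=(1+\varphi_\varsigma)/2,\qquad g_\varsigma=\varphi_\varsigma/(1+\varphi_\varsigma).$$
Since $c_\theta\ge\theta$, each $f_\varsigma(\cdot\mid x)$ is a density on $[-1,1]$.

With this treatment density, compare the regressions $m_0$ and $m_0+\eta g_\varsigma$, where $\eta=b^r$. Both satisfy B1–B2 for a fixed $M$ and small $b$. At $t=0$, the index is uniform on the box above and $\varphi_\varsigma$ has mean zero. As $g_\varsigma=\varphi_\varsigma-\varphi_\varsigma^2/(1+\varphi_\varsigma)$, the two targets differ by at least $c\eta$ for every $\varsigma$.

Give the signs independent uniform priors. The two mixtures have the same design law, and the signs remain independent given the design. Conditionally on the design, one plus the chi-squared divergence between the mixtures equals
$$\prod_jE\exp\Big\{\eta^2\sum_{i\in\text{cube }j}g_\varsigma(Z_i)g_{\varsigma'}(Z_i)\Big\},$$
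where $\varsigma$ and $\varsigma'$ are independent posterior draws. Note that $|g_\varsigma|\le1$.

Let $N_j$ be the number of observations in cube $j$. If $N_j=1$, the posterior mean of $g_\varsigma(Z_i)$ is zero, so the factor is at most $1+\eta^4$. If $N_j\ge2$, the factor is at most $\exp\{\eta^2N_j(N_j-1)\}$. The Kullback–Leibler divergence is at most the expected logarithm of the product, and hence at most
$$C(n\eta^4+n^2\eta^2b^k).$$
Take $\eta=n^{-\beta}$ with $\max\{1/4,\,2r/(2r+k)\}<\beta<1/2$, which is possible because $2r<k$. The divergence tends to zero, while the targets differ by $cn^{-\beta}\gg n^{-1/2}$. An estimator with uniform error $O_p(n^{-1/2})$ would distinguish the mixtures, contradicting Pinsker's inequality. ∎
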